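\documentclass[preprint,10pt,authoryear]{elsarticle}

\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{An exact criterion for the semicircle law for matrices with independent stationary diagonals of different laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider symmetric random matrices whose diagonals are independent stationary processes with mean 0 and variance 1. Each diagonal may have its own law, and no higher moments are assumed. We prove that the empirical spectral distribution converges in probability to the semicircle law if and only if Lindeberg's condition holds and an explicit quartic average of the covariances tends to 0. Decay of correlations is not necessary: diagonals generated by irrational rotations may or may not give the semicircle law, depending on their angles. We also show that, under Lindeberg's condition, a compactly supported limit is the semicircle law as soon as its first eight moments are semicircular. For limits along subsequences, seven moments do not suffice.
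\end{abstract}

\end{frontmatter}

\section{Introduction}

For symmetric matrices with independent entries it is well understood when the empirical spectral distribution (ESD) converges to the semicircle law of \cite{Wigner}. \cite{Pastur} showed that Lindeberg's condition suffices, and necessary and sufficient conditions can be found in \cite{Chin}. For dependent entries one usually imposes a decay of correlations, see e.g.\ \cite{HKW} and \cite{CFK}. A basic model has independent diagonals, with dependence along each of them. Constant diagonals give Toeplitz matrices, whose limit law has unbounded support by \cite{BDJ}. \cite{FLb} obtained the semicircle law when all diagonals have the same summable covariance function, and \cite{FLa} described the transition between the two laws for equally correlated entries.

Our starting point is \cite{Loewe}, where the diagonals are stationary and ergodic, have bounded moments of all orders, and need not have the same law. There the semicircle law is proved when the correlations decay to 0, and it is excluded when they have one sign and stay away from 0. (The decay must be uniform over the diagonals, as it is in the proof given there, see Example \ref{ex1}.) These two statements leave open what happens for correlations that oscillate, or that behave differently on different diagonals.

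In this note we decide all cases of this model, and we need neither ergodicity nor moments beyond the second. The answer is not a decay condition. When the diagonals have different laws, their oscillations can cancel each other, and the semicircle law may hold although every diagonal is almost periodic. We identify one number $Q_n$ that measures this cancellation, and prove that the semicircle law holds exactly when $Q_n\to0$ and Lindeberg's condition is met. It was known in other models that oscillation can replace randomness. \cite{ALY} give a sufficient quasi-randomness condition for matrices whose rows come from skew-shifts, and \cite{BT} obtain the semicircle law by randomly permuting $n$ independent variables.

The main difficulty is necessity. Crossing partitions contribute to the moments with both signs, so they might cancel without being small. Indeed, the fourth moment, which is used in \cite{Loewe}, cannot settle the question, and neither can the support: we construct a subsequential limit that is compactly supported and has seven semicircular moments, but is not the semicircle law. We will show that compact support eliminates all partitions with three pairwise crossing blocks, and that the eighth moment then detects $Q_n$.

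Section 2 describes the model and states the results. Section 3 contains the proofs and ends with three examples.

\section{Main Results}

Let $\mu$ be the semicircle distribution, with density $\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$. For every $n$ let $(Z^{(r)}_p)_{p\in\Z}$, $0\le r<n$, be independent, real valued, stationary processes with
\[
\E Z^{(r)}_0=0,\qquad \E (Z^{(r)}_0)^2=1,\qquad c_r(t):=\E\big[Z^{(r)}_0Z^{(r)}_t\big].
\]
Their laws may depend on both $r$ and $n$. These are our standing assumptions. The $n\times n$ matrix $\X_n$ is given by
\[
\X_n(p,p+r)=\X_n(p+r,p)=\frac1{\sqrt n}Z^{(r)}_p,\qquad 1\le p\le p+r\le n,
\]
and $\mu_n$ denotes its ESD. Lindeberg's condition reads
\begin{equation}\label{L}
L_n(\eps):=\frac1n\sum_{r=0}^{n-1}\E\Big[(Z_0^{(r)})^2\,\ind\{|Z_0^{(r)}|>\eps\sqrt n\}\Big]\longrightarrow0\qquad\text{for every }\eps>0 .
\end{equation}
The covariances will enter through
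\[
Q_n:=\frac1{n^4}\sum_{r,r',s,s'=0}^{n-1}c_r(s-s')\,c_{r'}(s-s')\,c_s(r-r')\,c_{s'}(r-r').
\]
Note that the distance between two diagonals serves as the time lag on the other two. We will see that $0\le Q_n\le1$.

\begin{theorem}\label{main}
Under the standing assumptions the following are equivalent as $n\to\infty$.
\begin{enumerate}
\item[(a)] $\E\mu_n\Rightarrow\mu$.
\item[(b)] $\mu_n\Rightarrow\mu$ in probability.
\item[(c)] Condition \eqref{L} holds and $Q_n\to0$.
\end{enumerate}
If, moreover,
\begin{equation}\label{as}
\text{the processes do not depend on $n$ and }\ \sup_r\E|Z^{(r)}_0|^{2+\delta}<\infty\ \text{ for some }\delta>0,
\end{equation}
then $\mu_n\Rightarrow\mu$ almost surely if and only if $Q_n\to0$. All of this also holds along any subsequence.
\end{theorem}

Both parts of the theorem in \cite{Loewe} follow. On the one hand $Q_n\le 2n^{-2}\sum_{r,t=0}^{n-1}|c_r(t)|$, which tends to 0 under uniform decay. On the other hand, correlations of one sign and of modulus at least $c>0$ give $Q_n\ge c^4$. If all diagonals have the same covariance function, every summand of $Q_n$ is a square. Cancellation in $Q_n$, as in Example \ref{ex2}, therefore occurs only for diagonals of different laws.

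The necessity of $Q_n\to0$ comes from the following stronger statement.

\begin{theorem}\label{eight}
In addition to the standing assumptions, suppose that along a subsequence \eqref{L} holds and $\E\mu_n\Rightarrow\lambda$. If $\lambda$ has compact support and its moments of order $4,6,8$ are $2,5,14$, then $Q_n\to0$ along this subsequence and $\lambda=\mu$.

The eighth moment cannot be omitted. There are uniformly bounded ergodic diagonals, not depending on $n$, for which $\mu_n$ converges almost surely along a subsequence to a compactly supported law $\lambda\ne\mu$ whose first seven moments are those of $\mu$.
\end{theorem}

\section{Proof of Theorems \ref{main} and \ref{eight}}

All limits below may be taken along a subsequence. We write $e(x)=e^{2\pi ix}$, $\T=\R/\Z$, $\tau=\frac1n\tr$ and $\|Y\|_p=\tau(|Y|^p)^{1/p}$ for $n\times n$ matrices. Scalar products are antilinear in the first argument, and constants $C$ do not depend on $n$. We put $c_{-r}=c_r$. Each $c_r$ is even, positive definite and bounded by 1.

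We first pass to a Gaussian model. Let $G$ be the centered Gaussian symmetric matrix with the covariances of $\X_n$, and let $G'$ be an independent copy. Let $H$ be the Hermitian matrix that equals $G$ on the main diagonal and $(G+iG')/\sqrt2$ above it. Then
\begin{equation}\label{cov}
\E\big[H(x,x+r)\,H(x'+r',x')\big]=\frac1n\,\ind\{r=r'\}\,c_r(x-x'),
\end{equation}
and in particular $\E H^2$ is the identity. We write a pair partition of $\{1,\dots,k\}$ as a word $w=w_1\cdots w_k$ in which each of the letters $1,\dots,k/2$ occurs twice, the letters being numbered in order of first appearance. With independent copies $H_1,H_2,\dots$ of $H$ set
\[
t_n(w):=\E\,\tau(H_{w_1}\cdots H_{w_k}),\qquad M_k(n):=\E\,\tau(H^k)=\sum_wt_n(w).
\]
The last equality is Wick's formula, and the sum is empty for odd $k$. By \eqref{cov}, $t_n(w)$ is $n^{-1-k/2}$ times a sum of products of covariances, taken over the closed walks in $\{1,\dots,n\}$ whose paired steps are opposite. There are at most $n^{1+k/2}$ such walks, so $|t_n(w)|\le1$.

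The next lemma uses Lindeberg's replacement method as in \cite{Chatterjee}, applied to whole diagonals. General comparison theorems of this kind are in \cite{BvH}.

\begin{lemma}\label{gauss}
Assume \eqref{L} and let $\lambda$ be a probability measure. Then $\E\mu_n\Rightarrow\lambda$ if and only if $\lambda$ has all moments and $M_k(n)\to\int x^kd\lambda$ for all $k$.
\end{lemma}

\begin{proof}
Write $\X_n=\sum_{r=0}^{n-1}D_r$, where $D_r$ consists of the diagonals $\pm r$. Split $D_r=D_r'+D_r''$, where $D_r'$ keeps the entries of modulus at most $\eps$. The nonzero singular values of a matrix supported on a single diagonal are the moduli of its nonzero entries. Hence
\begin{equation}\label{trunc}
\|D_r'\|_3^3\le8\eps\|D_r\|_2^2,\qquad\sum_r\E\|D_r\|_2^2=1,\qquad\sum_r\E\|D_r''\|_2^2\le2L_n(\eps).
\end{equation}
Fix $z\notin\R$ and let $F(Y)=\tau((Y-z)^{-1})$ for symmetric $Y$. By H\"older's inequality, $|d^jF(Y)[Y_1,\dots,Y_j]|\le C\prod_i\|Y_i\|_j$ for $j=2,3$, uniformly in $Y$. Let $R(D)$ be the remainder in the second order Taylor expansion of $F(Y+D)$ at $Y$. It follows that $|R(D)|\le C\|D\|_3^3$ and $|dR(D)[D'']|\le C\|D\|_2\|D''\|_2$. Integrating from $D_r'$ to $D_r$ gives
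\[
|R(D_r)|\le C\big(\|D_r'\|_3^3+\|D_r\|_2\|D_r''\|_2\big).
\]
By \eqref{trunc}, the expectations of the right-hand sides add up to at most $C(\eps+L_n(\eps)^{1/2})$. For the diagonals of $G$ the cubic bound gives a total of $O(n^{-1/2})$. Now exchange the $D_r$ for their Gaussian counterparts one at a time. The Taylor polynomials have equal expectations, so $\E F(\X_n)-\E F(G)\to0$. Thus the expected ESDs of $\X_n$ and $G$ have the same weak limits.

In the Wick expansion of $\E\tau(G^k)$ paired steps are opposite or equal. If some pair is not opposite, the closing of the walk is a nontrivial linear equation for the $k/2$ free steps, and only $O(n^{k/2})$ walks remain (cf.\ \citealp[Proposition 4.4]{BDJ}). So $\E\tau(G^k)=M_k(n)+O(1/n)$. Since $|M_k(n)|\le(k-1)!!$, all powers of $x$ are uniformly integrable, and any sequence of limiting moments determines its measure. The claim follows.
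\end{proof}

Next we express $t_n(w)$ through the spectral measures. Write $c_r(t)=\int_\T e(\theta t)\rho_r(d\theta)$ with a symmetric probability measure $\rho_r$. For points $a=(r,\theta)$ and $b=(s,\theta')$ of $\Z\times\T$ define
\[
\omega(a,b):=e(\theta s-\theta'r),\qquad \nu:=\frac1n\sum_{|r|<n}\delta_r\otimes\rho_r .
\]
The measure $\nu$ has mass less than 2 and is invariant under $a\mapsto-a$. Its restriction $\nu^+$ to $r\ge0$ is a probability measure. Let $\Omega$ be the integral operator with kernel $\omega$ on $L^2(\nu^+)$, and let $\kappa_n$ be its operator norm. Integrating out the four angles shows that $Q_n=\tr(\Omega\Omega^*)^2$. As $\tr\,\Omega\Omega^*=1$, we get
\begin{equation}\label{kappa}
\kappa_n^4\le Q_n\le\kappa_n^2\le 1 .
\end{equation}
This is the relation between four-cycles and eigenvalues that is familiar from the quasi-random graphs of \cite{CGW}.

Let $w$ have $m$ letters. Two letters $i<l$ \emph{cross} if they appear in the order $i,l,i,l$. Suppose that the letter $i$ makes the step $r_i$ at its first appearance and $-r_i$ at its second. By \eqref{cov} it contributes $c_{r_i}(h_i)$, where $h_i$ is the sum of the steps strictly between the two appearances. Thus $h_i$ is the sum of the $r_l$ over the letters $l>i$ crossing $i$, minus the same sum over $l<i$. If $\Delta$ is the diameter of the set of partial sums of the steps, the walk has $(n-\Delta)_+$ admissible starting points. We write this number as $nV_w(r_1/n,\dots,r_m/n)$. Here $V_w$ is a Lipschitz function on $[-1,1]^m$ that does not depend on $n$. With $a_i=(r_i,\theta_i)$ we obtain
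\begin{equation}\label{rep}
t_n(w)=\int V_w\Big(\frac{r_1}n,\dots,\frac{r_m}n\Big)\prod_{i<l\text{ crossing}}\omega(a_i,a_l)\ \nu(da_1)\cdots\nu(da_m).
\end{equation}
Moment formulas with one weight per crossing go back to \cite{Speicher}, see \cite{CSY} for weights given by a graphon.

\begin{lemma}\label{crossing}
If $Q_n\to0$, then $t_n(w)\to0$ for every word $w$ with a crossing.
\end{lemma}

\begin{proof}
By Weierstrass' theorem it suffices to treat \eqref{rep} with a monomial in place of $V_w$. Fix all variables except those of two crossing letters. What remains is $\iint f(a)g(b)\omega(a,b)\,d\nu\,d\nu$ with $|f|,|g|\le1$. Split this integral according to the signs of $r$ and $s$. Since $\omega(-a,b)=\omega(a,-b)=\overline{\omega(a,b)}$, its modulus is at most $4\kappa_n$, which tends to 0 by \eqref{kappa}.
\end{proof}

Two equal neighbouring letters can be erased without changing $t_n(w)$, because $\E H^2$ is the identity. So $t_n(w)=1$ for non-crossing words, and these are counted by the Catalan numbers. Lemmas \ref{gauss} and \ref{crossing} thus show that (c) implies (a).

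The stronger modes of convergence follow from concentration of measure, in the way introduced by \cite{GZ}. We use Talagrand's inequality in the form of \citet[Corollary 4]{Meckes}. Let independent random vectors take values in compact subsets of Euclidean spaces, each of diameter at most $d$, and let $F$ be convex and 1-Lipschitz on the orthogonal sum of these spaces. Then $F$ deviates from its median by at least $t$ with probability at most $4e^{-t^2/(4d^2)}$.

\begin{lemma}\label{conc}
Let $f\in C_c^2(\R)$. Then $\int f\,d\mu_n-\E\int f\,d\mu_n$ tends to 0 in probability under \eqref{L}, and almost surely under \eqref{as}.
\end{lemma}

\begin{proof}
Such an $f$ is a difference of convex Lipschitz functions, so we may instead take $f$ convex and 1-Lipschitz. Then $Y\mapsto\tau f(Y)$ is convex and 1-Lipschitz for $\|\cdot\|_2$. The matrices $D_r'$ are independent, lie in orthogonal subspaces and satisfy $\|D_r'\|_2^2\le2\eps^2$. If $\X_n'=\sum_rD_r'$ and $m_n$ is a median of $\tau f(\X_n')$, we therefore have
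\begin{equation}\label{tal}
\Prob\big(|\tau f(\X_n')-m_n|\ge t\big)\le4e^{-t^2/(32\eps^2)}.
\end{equation}
With \eqref{trunc} this gives $\E|\tau f(\X_n)-m_n|\le C\eps+(2L_n(\eps))^{1/2}$, which proves the first claim.

Under \eqref{as} take $\eps=n^{-1/4}$. Then $L_n(\eps)=O(n^{-\delta/4})$, so $\E\tau f(\X_n)-m_n\to0$, and the bound \eqref{tal} is summable in $n$. Finally,
\[
\E\max_{2^j\le n<2^{j+1}}\|\X_n-\X_n'\|_2^2\le\frac2{4^j}\sum_{p,r=0}^{2^{j+1}}\E\Big[(Z_p^{(r)})^2\ind\{|Z^{(r)}_p|>2^{j/4}\}\Big]\le C2^{-j\delta/4}.
\]
This is summable in $j$, so $\|\X_n-\X_n'\|_2\to0$ almost surely. The Borel--Cantelli lemma finishes the proof.
\end{proof}

Hence (c) implies (b), and (b) implies (a) by bounded convergence. Since \eqref{as} implies \eqref{L}, we have also shown that \eqref{as} and $Q_n\to0$ give almost sure convergence. It remains to deduce (c) from (a).

\begin{lemma}\label{lind}
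If $\E\mu_n\Rightarrow\mu$, then \eqref{L} holds.
\end{lemma}

\begin{proof}
We have $\E\int x^2d\mu_n=1$ and $\E\int\min(x^2,4)\,d\mu_n\to1$. By Jensen's inequality,
\[
\frac1n\sum_{p=1}^n\E\big(\X_n^2(p,p)-4\big)_+\le\E\int(x^2-4)_+\,d\mu_n\longrightarrow0.
\]
Fix $\eta\in(0,1)$ and let $r$ range over $0\le r\le(1-\eta)n$. Put $Y_r=(Z_0^{(r)})^2/n$ and $S=\sum_rY_r$. For $p\le\eta n$ the variable $\X_n^2(p,p)$ dominates a copy of $S$. Hence $\E(S-4)_+\to0$.

The events $\{Y_r>\eps^2\}$ are independent and have probabilities at most $1/(\eps^2n)$. Let $\pi_n\le\eps^{-2}$ be the sum of these probabilities. If $\pi_n$ had a positive limit point, the number of events that occur would converge along a subsequence to a Poisson variable with positive mean. Then $\Prob(S\ge5)\not\to0$, which is impossible. So $\pi_n\to0$, and
\[
\sum_r\E\big[Y_r\ind\{Y_r>\eps^2\}\big]\le4\pi_n+\sum_r\E(Y_r-4)_+\le4\pi_n+\E(S-4)_+\longrightarrow0.
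\]
The other diagonals contribute at most $\eta$ to $L_n(\eps)$, and $\eta$ was arbitrary.
\end{proof}

We turn to the central part of the argument, the first statement of Theorem \ref{eight}. For $a=(r,\theta)$ let $W_a$ be the unitary operator $(W_av)(x)=e(\theta x)v(x+r)$ on $\ell^2(\Z)$, and put
\[
\sigma_n^2:=\sup_{\|u\|=\|v\|=1}\int|\ip u{W_av}|^2\,\nu(da).
\]
If $u$ and $v$ are supported in $\{1,\dots,n\}$, the integral equals $\E|\ip u{Hv}|^2$ by \eqref{cov}. So $\sigma_n$ is a translation invariant version of the parameter $\sigma_*$ in \cite{BBvH}. The next proof averages Jensen's inequality over a family of coherent states, an idea of \cite{Berezin} and \cite{Lieb}.

\begin{lemma}\label{support}
If \eqref{L} holds and $\E\mu_n$ converges weakly to a compactly supported law, then $\sigma_n\to0$.
\end{lemma}

\begin{proof}
Suppose that $\sigma_n^2>3\eta$ for some $\eta\in(0,1)$ and infinitely many $n$, and consider only large $n$ of this kind. Let $[u,v]^2$ be the integral defining $\sigma_n^2$, restricted to $|r|\le(1-\eta)n$. The restriction removes mass at most $2\eta$, so $[u,v]\ge\sqrt\eta$ for some unit vectors $u,v$.

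Cut $\Z$ into consecutive intervals of $\lfloor\eta n/4\rfloor$ points, and let $u_i,v_i$ be the corresponding pieces of $u,v$. There is $K=K(\eta)$ such that $[u_i,v_j]=0$ for $|i-j|>K$, and we have $\sum_{|i-j|\le K}\|u_i\|\|v_j\|\le2K+1$. By Minkowski's inequality some pair of normalized pieces, which we call $u,v$ again, satisfies $[u,v]\ge\eta':=\sqrt\eta/(2K+1)$. Since $[u,v]\ne0$, their supports lie in a common interval of at most $(1-\eta/2)n$ points.

Put $u_{j,\xi}(x)=e(\xi x)u(x-j)$ and define $v_{j,\xi}$ likewise. For $j$ in a set $J$ of at least $\eta n/2$ integers, both vectors are supported in $\{1,\dots,n\}$. Moreover $|\ip{u_{j,\xi}}{W_av_{j,\xi}}|=|\ip u{W_av}|$. So the real or the imaginary part of $\ip{u_{j,\xi}}{Hv_{j,\xi}}$ is a centered Gaussian variable with variance at least $\eta'^2/2$. By Jensen's inequality,
\[
|\ip{u_{j,\xi}}{Hv_{j,\xi}}|^{2k}\le\ip{v_{j,\xi}}{H^2v_{j,\xi}}^k\le\ip{v_{j,\xi}}{H^{2k}v_{j,\xi}}.
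\]
Integrating the right-hand side over $\xi\in\T$ and summing over $j\in J$ gives $\sum_{j\in J}\sum_x|v(x-j)|^2H^{2k}(x,x)$, which is at most $\tr H^{2k}$. Hence
\[
M_{2k}(n)\ge\frac\eta2\Big(\frac{\eta'^2}2\Big)^k(2k-1)!!\qquad\text{for all }k.
\]
By Lemma \ref{gauss} the moments of the limit obey the same bound. This contradicts compact support.
\end{proof}

We want to show that $\sigma_n$ controls triple crossings. These lead to the operators $W_{\tilde a}$ with the doubled angle, $\tilde a:=(r,2\theta)$, so we need a way back from $2\theta$ to $\theta$. The change of variables in the next proof is a discrete beam splitter, as used by \cite{BGJ} to test stabilizer states. The quantity in \eqref{U3} is a two-function version of the $U^3$ norm of \cite{Gowers}.

\begin{lemma}\label{halving}
If $\phi,\chi\in\ell^2(\Z)$ and $\phi$ is supported in $(-n,n)$, then
\[
\int|\ip\phi{W_{\tilde a}\chi}|\,\nu(da)\le2\sigma_n^{1/3}\|\phi\|\|\chi\|.
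\]
\end{lemma}

\begin{proof}
Let $\|\phi\|=\|\chi\|=1$. Choose $f$ with $|f|=1$ such that the left-hand side equals $\ip\phi{N\chi}$, where $N=\int f(a)W_{\tilde a}\,\nu(da)$. The vector $\psi=N^*\phi$ has finite support, and it suffices to prove $\|\psi\|\le2\sigma_n^{1/3}$.

For $g,g'\in\ell^2(\Z)$ define $g\diamond g'\in\ell^2(\Z^2)$ by $(g\diamond g')(y+z,y-z)=g(z)g'(y)$, and by 0 at points with odd coordinate sum. Its norm is $\|g\|\|g'\|$. Directly from the definitions,
\[
(W_a\otimes W_{-a})(g\diamond g')=(W_{\tilde a}g)\diamond g' .
\]
As these operators are unitary, the same relation holds for their adjoints. Thus $P=\int f(a)\,W_a\otimes W_{-a}\,\nu(da)$ satisfies $P^*(\phi\diamond\phi)=\psi\diamond\phi=:\Psi$. For unit vectors $u,v$ we get
\[
|\ip\Psi{u\otimes v}|^2\le\|P(u\otimes v)\|^2\le\iint|\ip{W_bu}{W_au}|\,|\ip{W_{-b}v}{W_{-a}v}|\,\nu(da)\nu(db)\le2\sigma_n^2,
\]
by the Cauchy--Schwarz inequality in $a$ and the symmetry of $\nu$. Viewed as a matrix, $\Psi$ therefore has operator norm at most $\sqrt2\sigma_n$. Its Hilbert--Schmidt norm is $\|\psi\|$, so
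\begin{equation}\label{upper}
\tr(\Psi\Psi^*)^2\le2\sigma_n^2\|\psi\|^2 .
\end{equation}

For a lower bound put $\psi_h(z)=\psi(z)\overline{\psi(z+h)}$ and define $\phi_h$ likewise. Then $(\Psi\Psi^*)(x,x+2h)=(\psi_h*\phi_h)(x)$, and the entries at odd distance vanish. On the other hand, let $\Gamma_r(\xi)=\ip\phi{W_{(r,\xi)}\psi}$. Then
\[
|\Gamma_r(\xi)|^2=\sum_{|h|<2n}e(-h\xi)\sum_z\overline{\phi_h(z)}\,\psi_h(z+r).
\]
Parseval's identity, first in $\xi$ and then in $r$, gives
\begin{equation}\label{U3}
\sum_{r\in\Z}\int_\T|\Gamma_r|^4=\sum_h\int_\T|\widehat{\phi_h}|^2|\widehat{\psi_h}|^2=\sum_h\|\psi_h*\phi_h\|^2=\tr(\Psi\Psi^*)^2 .
\end{equation}
Since $|\Gamma_r|^2$ has fewer than $4n$ nonzero Fourier coefficients, $\sup|\Gamma_r|^4\le4n\int_\T|\Gamma_r|^4$. Also $\|\psi\|^2=\ip\phi{N\psi}\le\frac1n\sum_{|r|<n}\sup|\Gamma_r|$. H\"older's inequality, \eqref{U3} and \eqref{upper} now yield
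\[
\|\psi\|^8\le\frac{(2n)^3\cdot4n}{n^4}\,\tr(\Psi\Psi^*)^2\le64\,\sigma_n^2\|\psi\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{triple}
If $\sigma_n\to0$, then $t_n(w)\to0$ for every word $w$ with three pairwise crossing letters.
\end{lemma}

\begin{proof}
As in Lemma \ref{crossing}, we replace $V_w$ by a monomial and fix the variables of all other letters. We are left with
\[
T=\iiint f_1(a_1)f_2(a_2)f_3(a_3)\,\omega(a_1,a_2)\omega(a_1,a_3)\omega(a_2,a_3)\,d\nu^{\otimes3},\qquad|f_i|\le1 .
\]
Write $a_1=(r,\theta_1)$, $a_2=(s,\theta_2)$ and $a_3=(j+r+s,\theta_3)$, where $|j|<3n$. The product of the three kernels is
\[
e\big(\theta_1(j+r+2s)\big)\,e\big(\theta_2(j+s)\big)\,e\big(-\theta_3(r+s)\big).
\]
Define
\[
\overline{\phi^{j}(s)}=\int f_2(s,\theta)e(\theta(j+s))\,\rho_s(d\theta),\qquad\chi^{j}(y)=\int f_3(j+y,\theta)e(-\theta y)\,\rho_{j+y}(d\theta)
\]
for $|s|<n$ and $|j+y|<n$, and let these vectors vanish elsewhere. Both have norm at most $\sqrt{2n}$, and
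\[
T=\frac1{n^2}\sum_{|j|<3n}\int f_1(a)\,e(\theta(j+r))\,\ip{\phi^{j}}{W_{\tilde a}\chi^{j}}\,\nu(da).
\]
Lemma \ref{halving} gives $|T|\le24\sigma_n^{1/3}$.
\end{proof}

Among the remaining words two will matter. We put
\[
A_n:=t_n(121323),\qquad B_n:=t_n(12314324).
\]
The second is a version of $Q_n$ with boundary weights. As the summands have both signs, removing the weights needs an argument.

\begin{lemma}\label{weights}
If $B_n\to0$, then $Q_n\to0$.
\end{lemma}

\begin{proof}
Name the eight steps $r,s,-s',-r,r',s',-s,-r'$, and let $\mathcal N(r,r',s,s')$ be the number of admissible starting points. For sets of integers $I,J\subset(-n,n)$ put
\[
B(I,J)=\frac1{n^5}\sum_{r,r'\in I}\ \sum_{s,s'\in J}\mathcal N(r,r',s,s')\,c_r(s-s')c_{r'}(s-s')c_s(r-r')c_{s'}(r-r').
\]
For $I=J=(-n,n)\cap\Z$ this is $B_n$. We claim that $B(I,J)$ is increasing in both sets.

With $t=s-s'$, the walk from $x$ visits the points
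\[
\{x,x+t\}\cup\{x+r,x+r+s,x+r+t\}\cup\{x+r',x+r'+s,x+r'+t\}.
\]
For fixed $s,s'$, the function $\mathcal N$ is thus a sum of terms $g_x(r)g_x(r')$ with indicator functions $g_x$. So it is a positive semidefinite kernel in $(r,r')$. By Schur's product theorem the same holds for $\mathcal N\,c_s(r-r')c_{s'}(r-r')$. The sum over $r,r'\in I$ is the quadratic form of this kernel at $(c_r(t))_{r\in I}$, and hence nonnegative. This shows monotonicity in $J$. With $y=x+r+s$ and $h=r'-r$, the same points are
\[
\{y,y+h\}\cup\{y-s,y-s-r,y-s+h\}\cup\{y-s',y-s'-r,y-s'+h\}.
\]
So the same argument for fixed $r,r'$ shows monotonicity in $I$.

Now fix a small $\eps>0$. For large $n$, partition the integers in $[0,(1-\sqrt\eps)n]$ into at most $2/\eps$ intervals of at most $\eps n$ points. Let $I,J$ be two of them, and pick $r_0\in I$ and $s_0\in J$. For $r=r'=r_0$ and $s=s'=-s_0$ the walk visits only $x$, $x+r_0$ and $x+r_0-s_0$, so that $\mathcal N/n=1-\max(r_0,s_0)/n\ge\sqrt\eps$. On $I^2\times(-J)^2$ the ratio $\mathcal N/n$ differs from this value by at most $C\eps$, where from now on $C$ is also independent of $\eps$. Let $\Omega_{IJ}$ be the block of $\Omega$ with $r\in I$ and $s\in J$. Since $c_{-s}=c_s$ and the covariances are even,
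\[
B_n\ge B(I,-J)\ge\sqrt\eps\ \tr(\Omega_{IJ}\Omega_{IJ}^*)^2-C\eps^5 .
\]
As $B_n\to0$, all these blocks have operator norm at most $C\eps^{9/8}$ for large $n$. Together they form an operator of norm at most $C\eps^{1/8}$. The rest of the kernel $\omega$ is supported on a set of measure at most $2\sqrt\eps$, so it has Hilbert--Schmidt norm at most $2\eps^{1/4}$. Hence $\kappa_n\to0$, and \eqref{kappa} applies.
\end{proof}

We can now prove the first statement of Theorem \ref{eight}. By Lemmas \ref{support} and \ref{triple}, all words with three pairwise crossing letters are negligible. Note that $t_n(w)$ is invariant under cyclic rotation and relabelling of $w$. Of the 15 words of length six, five are non-crossing, six reduce to $1212$ by erasing two equal cyclic neighbours, three are rotations of $121323$, and the last is $123123$. Therefore
\begin{equation}\label{m46}
M_4(n)=2+t_n(1212),\qquad M_6(n)=5+6\,t_n(1212)+3A_n+o(1).
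\end{equation}
By Lemma \ref{gauss} and the assumption on $\lambda$, we get $t_n(1212)\to0$ and then $A_n\to0$.

Let $Y=\E[H_1H_2H_1\mid H_2]$. This matrix is Hermitian and $A_n=\E\|Y\|_2^2$. If $w$ begins with $121$, we integrate over $H_1$ first and obtain
\begin{equation}\label{leaf}
|t_n(w)|=|\E\,\tau(YH_{w_4}\cdots H_{w_k})|\le A_n^{1/2}M_{2k-6}(n)^{1/2}\le CA_n^{1/2}
\end{equation}
from H\"older's inequality.

Consider now a crossing word of length eight. If two equal letters have cyclic distance 1, it reduces to a crossing word of length six, and all of those are negligible. If two equal letters have cyclic distance 2, it is negligible by \eqref{leaf}. There are seven words in which all distances are 3 or 4: the word $12341234$, the four rotations of $12314234$, and the two rotations of $12314324$. The first five of these contain three pairwise crossing letters. Hence
\[
M_8(n)=14+2B_n+o(1).
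\]
So $B_n\to0$, and $Q_n\to0$ by Lemma \ref{weights}. Since (c) implies (a), we conclude that $\lambda=\mu$.

Applied to $\lambda=\mu$ and combined with Lemma \ref{lind}, this shows that (a) implies (c). The proof of Theorem \ref{main} is complete. The second statement of Theorem \ref{eight} is proved in Example \ref{ex3}.

\begin{example}\label{ex1}
Let the diagonals be Gaussian with $c_r(t)=\exp(-|t|/(r+1)^2)$. Each of them is mixing and has exponentially decaying correlations. However, $c_r(t)\ge\exp(-n^{-1/2})$ for $r\ge n^{3/4}$ and $|t|<n$. Hence $Q_n\to1$, and the semicircle law fails. Decay on each single diagonal is thus not sufficient.
\end{example}

\begin{example}\label{ex2}
Let $U_0,U_1,\dots$ be independent and uniform on $\T$, fix angles $\theta_r$, and set
\begin{equation}\label{rot}
Z_p^{(r)}=\sqrt2\cos\big(2\pi(p\theta_r+U_r)\big),\qquad\text{so that}\qquad c_r(t)=\cos(2\pi\theta_rt).
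\end{equation}
For irrational $\theta_r$ this process is ergodic and almost periodic. The summand of $Q_n$ is the mean of the 16 exponentials
\begin{equation}\label{sixteen}
e\big((\pm\theta_r\pm\theta_{r'})(s-s')+(\pm\theta_s\pm\theta_{s'})(r-r')\big).
\end{equation}
Take $\theta_r=\alpha(r+1)^d$ with $\alpha$ irrational and an integer $d\ge1$. If $d\ge2$, every phase is a polynomial in which $r^ds$ has the coefficient $\pm\alpha$. Weyl's equidistribution theorem in several variables gives $Q_n\to0$. If $d=1$, two of the phases vanish identically and the others have an irrational nonconstant coefficient, so $Q_n\to1/8$. Thus $\mu_n\Rightarrow\mu$ almost surely for $d\ge2$, while the semicircle law fails for $d=1$. In both cases $c_r(t)^2$ has mean value $1/2$ in $t$ on every diagonal.
\end{example}

\begin{example}\label{ex3}
Write $\{x\}$ for the fractional part of $x$. For parameters $(\alpha,\beta,\gamma)\in[0,1]^3$ use \eqref{rot} with
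\[
\theta_r=\gamma+\beta\lfloor\alpha r\rfloor\quad(r\text{ even}),\qquad\theta_r=\gamma+\alpha\{\beta r\}\quad(r\text{ odd}).
\]
For even $r$ and odd $s$ we have $\beta s\lfloor\alpha r\rfloor\equiv\{\beta s\}\lfloor\alpha r\rfloor$ modulo 1, and so
\[
\omega\big((r,\theta_r),(s,\theta_s)\big)=e(\gamma s)\,e(-\gamma r)\,e\big(-\{\alpha r\}\{\beta s\}\big).
\]
The last factor has real part at least $1/2$ when $\{\alpha r\}\le1/6$. For irrational $\alpha$ the even $r$ with this property have positive density. We test $\Omega$ on the corresponding points $(r,\theta_r)$ and $(s,\theta_s)$, absorbing the first two factors into the test functions, and find $\liminf\kappa_n>0$. By \eqref{kappa} and Theorem \ref{main}, no subsequence of $\E\mu_n$ converges to $\mu$.

Let $\mathbf S_n$ be an independent symmetric matrix with independent fair entries $\pm n^{-1/2}$. Let $\X_n^0$ take its even diagonals from $\X_n$ and its odd ones from $\mathbf S_n$, and let $\X_n^1$ do the opposite. Then $\X_n=\X_n^0+\X_n^1-\mathbf S_n$. Denote by $Q_n^0$ and $Q_n^1$ the quartic averages of $\X_n^0$ and $\X_n^1$, while $A_n$ still refers to $\X_n$. We claim that the integrals of the nonnegative quantities $A_n$, $Q_n^0$, $Q_n^1$ over the parameters tend to 0.

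First, $A_n$ is $n^{-3}$ times a sum of the products $c_r(s)c_{r'}(s)c_s(r-r')$, with weights in $[0,1]$ that do not depend on the parameters. When the cosines are expanded, $\gamma$ has the coefficient $\pm s\pm s\pm(r-r')$. This is a nonzero integer for all but $O(n^2)$ triples. So $\int_0^1A_n\,d\gamma=O(1/n)$.

Next, up to $O(1/n)$, $Q_n^0$ and $Q_n^1$ are the parts of $Q_n$ in which all four indices are even, respectively odd. Outside a set of $O(n^3)$ quadruples, integration over $\gamma$ removes all terms \eqref{sixteen} except $e(\Theta_\pm)$ and their conjugates, where
\[
\Theta_\pm=(\theta_r-\theta_{r'})(s-s')\pm(\theta_s-\theta_{s'})(r-r').
\]
Put $P_\pm(y)=(\{yr\}-\{yr'\})(s-s')\pm(\{ys\}-\{ys'\})(r-r')$. For odd indices $\Theta_\pm=\alpha P_\pm(\beta)$. For even indices
\[
\Theta_-=-\beta P_-(\alpha),\qquad\Theta_+=\beta\big(2\alpha(r-r')(s-s')-P_+(\alpha)\big).
\]
If $y$ is irrational, the points $(r/n,\{yr\})$ with $r<n$ of a given parity become equidistributed in $[0,1]^2$. For a uniformly chosen quadruple of that parity, $P_\pm(y)/n$ therefore converges in distribution to a variable that is almost surely nonzero. The same is true of $(r-r')(s-s')/n^2$. Thus the factor of $\alpha$ in the odd case, with irrational $\beta$ fixed, tends to infinity in modulus, in probability. So do the factors of $\beta$ in the even case, with irrational $\alpha$ fixed. The claim follows from $|\int_0^1e(Kx)\,dx|\le1/|K|$ and dominated convergence.

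Along a suitable subsequence, $A_n$, $Q_n^0$ and $Q_n^1$ hence tend to 0 for almost all parameters. Fix such parameters, with $\alpha$ and all $\theta_r$ irrational, so that the diagonals are ergodic. By tightness, $\E\mu_n\Rightarrow\lambda$ along a further subsequence, and Lemma \ref{conc} gives $\mu_n\Rightarrow\lambda$ almost surely. We have seen that $\lambda\ne\mu$. By Theorem \ref{main}, each of $\X_n^0$, $\X_n^1$ and $\mathbf S_n$ obeys the semicircle law almost surely along this subsequence. Each is therefore the sum of a matrix of norm at most 2 and a matrix of rank $o(n)$. It follows that $\lambda$ is supported in $[-6,6]$. Consequently Lemmas \ref{support} and \ref{triple} apply, and \eqref{m46} holds. As $A_n\to0$, \eqref{leaf} gives $t_n(1212)\to0$. So the fourth and sixth moments of $\lambda$ are 2 and 5. By Lemma \ref{gauss} its second moment is 1 and its odd moments vanish. This proves the second statement of Theorem \ref{eight}.
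\end{example}

\end{document}
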